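# The Optimal Convergence Exponent of First-Order Over-the-Air Learning with Retransmissions on High-Dimensional Gaussian Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**—Over-the-air computation delivers the sum of many local gradients in one transmission, but the sum is noisy and weak devices are underrepresented in it. Hellström, Fodor and Fischione proposed to repeat each transmission $M$ times, and gave upper bounds on the loss and a heuristic for $M$. We determine how fast training can converge on this uplink for least squares with Gaussian features and noiseless labels. We work in the limit of many parameters and many devices, with static gains that take finitely many values. We consider all first-order protocols, in which a device computes one gradient-type vector per round and transmits linear combinations of those it has computed. For every gain profile and every $M$, we prove upper and lower bounds on the loss that match up to a factor independent of the number of rounds. The optimal protocol repeats one vector a constant number of times, uses threshold power control, and applies a gain-dependent filter to past gradients. For a large condition number $\kappa$, the optimal exponent per round is asymptotic to
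$$\frac{4}{\sqrt\kappa}\cdot\frac{Ms_1}{Ms_1+(\ln\kappa)^2/(4\pi^2)},$$
where $s_1$ is the aggregate signal-to-noise ratio at the weakest gain. This yields an asymptotically optimal $M$ under a cost budget. For equal gains, it is $(\ln\kappa)/(2\pi)$ times the value of the heuristic.

## I. Introduction

Federated Learning (FL) trains a model on data that stays at the user devices, at the price of one uplink aggregation per round. Over-the-Air Computation (AirComp) lowers this price by letting the channel add the updates. Since the signals are analog, noise and unequal channel gains enter the training directly.

Hellström, Fodor and Fischione [1] introduced AirReComp, which reduces these errors by sending each update $M$ times. They extend the threshold power control of [2], [3] to retransmissions, bound the loss of gradient descent, and select $M$ by minimizing one term of a bound. They point out that they have no proof of tightness. It is therefore open whether a better update rule, power control or use of the extra slots would do much better.

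Time-varying precoding [4] and momentum [5] give other upper bounds for Over-the-Air FL. The converse in [6] identifies the order of the sublinear rate for nonsmooth losses. Without a channel, Celentano, Montanari and Wu [7] found the exact limits of first-order methods for Gaussian regression, and our exponent reduces to theirs as $M\to\infty$. Acceleration under multiplicative noise is achieved in [8], and a lower bound for worst-case relative errors is given in [9]. Closest in method are Yarotsky and Velikanov [10], [11], who describe stationary stochastic gradient methods with memory through analytic functions. Yarotsky [11] shows that infinite memory accelerates convergence on power-law spectra. These two works treat sampling noise and have no per-device power constraints.

To our knowledge, no earlier result gives the optimal linear rate as a function of the channel gains. We do so for the Gaussian least-squares model and the first-order protocols of Section II. The contributions are as follows.

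- We solve a power control problem over the spectra of the transmitted sequences. Its solution has a threshold structure and defines an exponent $\gamma(M)$.
- We give a protocol whose loss after $N$ rounds is $O(e^{-N\gamma(M)})$.
- We prove that every first-order protocol with $N$ rounds and $NM$ slots has loss $\Omega(e^{-N\gamma(M)})$. The protocol may be adaptive, may spread its slots unevenly, and may send different vectors in different slots.
- We evaluate $\gamma(M)$ for ill-conditioned problems and derive an asymptotically optimal number of retransmissions.

The proofs borrow Gaussian conditioning [12], the memory correction of approximate message passing [13], random rotations [14], and the Takenaka–Malmquist orthonormal functions [15]. The main new step is Lemma 1, which shows that time-varying designs cannot beat the best stationary one.

Section II presents the model, and Section III solves the power control problem. Section IV gives the matching bounds, Section V selects $M$, and Section VI concludes. The longer proofs are in the appendices.

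Notation: $\|\cdot\|$ is the Euclidean or operator norm, $\mathbf 1$ is the all-ones vector, and $\bar a$ is the complex conjugate of $a$. The symbol $\oint$ denotes the average over the unit circle, and $Q_r(\zeta)=(1-r^2)/|1-r\zeta|^2$ is the Poisson kernel. A sequence $a_n$ has generating function $a(z)=\sum_{n\ge0}a_nz^n$. Terms $o_P(1)$ vanish in probability as $d\to\infty$.

## II. System Model

Table I lists the main variables.

**Table I. Main variables**

| Variable | Interpretation |
|---|---|
| $d,\ K,\ D$ | Numbers of parameters, devices, and samples per device |
| $\alpha,\ \kappa$ | Samples per parameter, and condition number |
| $\nu_j,\ s_j$ | Fraction of devices in group $j$, and its SNR per slot |
| $N,\ M_n,\ T$ | Rounds, slots in round $n$, and total slots |
| $C_t,\ C_u,\ \overline C$ | Cost of a round, cost of a slot, and budget |
| $\gamma(M)$ | Optimal exponent per round |

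### A. Federated Learning Problem

Device $k$ holds a matrix $\mathbf G_k\in\mathbb R^{D\times d}$ with independent $\mathcal N(0,1/d)$ entries and the labels $\mathbf G_k\mathbf w^*$. The vector $\mathbf w^*\sim\mathcal N(0,\mathbf I)$ is independent of the features. The losses are
$$F_k(\mathbf w)=\frac{\|\mathbf G_k(\mathbf w-\mathbf w^*)\|^2}{2D},\qquad F=\frac1K\sum_kF_k ,$$
so $\min F=0$. We stack the $\mathbf G_k$ into a matrix $\mathbf G$.

The downlink is error-free. After phase compensation, one uplink slot delivers
$$\mathbf y=\sum_k|h_k|\mathbf x_k+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,\sigma_z^2\mathbf I_d),\qquad\|\mathbf x_k\|^2\le dP_{\max},\tag{1}$$
with independent noise in each slot.

**Assumption 1.** As $d\to\infty$, we have $KD/d\to\alpha>1$, $K\to\infty$ and $D/\ln d\to\infty$. The devices form a fixed number $J$ of groups, with limiting fractions $\nu_j>0$. Devices in group $j$ share one gain, and $KP_{\max}|h_k|^2/\sigma_z^2\to s_j$, where $0<s_1\le\dots\le s_J<\infty$.

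This assumption holds throughout, and $N$ and the $M_n$ are fixed while $d\to\infty$. The simulations in [1] likewise have fewer local samples than parameters and let the noise grow with $K$. The Hessian of $F$ has limiting condition number $\kappa=(\sqrt\alpha+1)^2/(\sqrt\alpha-1)^2$.

### B. Over-the-Air Computation Protocols

A *first-order protocol* keeps a record that all parties can read. It initially contains the labels and an independent random seed. Round $n=0,\dots,N-1$ has three steps.

1. The server broadcasts $\mathbf w_n$. The residuals $\mathbf G_k(\mathbf w_n-\mathbf w^*)$ are added to the record.
2. Device $k$ chooses $\mathbf u_{n,k}\in\mathbb R^D$ and computes $\mathbf g_{n,k}=\mathbf G_k^T\mathbf u_{n,k}$. All inner products among $\mathbf 1$ and the vectors $\mathbf g$ computed so far are added to the record.
3. There are $M_n\ge1$ slots. In each, device $k$ sends a linear combination of $\mathbf 1,\mathbf g_{0,k},\dots,\mathbf g_{n,k}$ that obeys (1). The received vector is added to the record.

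Every choice, including the output $\mathbf w_N$, may be any measurable function of the current record. We write $T=\sum_nM_n$.

**Remark 1.** Taking $\mathbf u_{n,k}$ to be the residual gives the local gradient. The class contains AirReComp with one local epoch, including its normalization and control channel. It also contains mini-batches, local momentum, feedback, and any nonlinear processing at the server. It excludes multiple local epochs and codes that act on the coordinates of $\mathbf g_{n,k}$. The public record only strengthens the lower bound, and our protocol does not need it.

## III. Power Control

We let each group choose how its power is distributed over frequency, where frequency refers to the sequence of rounds. Let $S_j\ge0$ be this spectrum, a function on the unit circle, and let $S=\sum_j\nu_jS_j$. For real $M>0$ and $0\le r<1$, define
$$\rho(r)=\max_{\oint S_j\le Ms_j\ \forall j}\Psi^2,\qquad \Psi=\sum_j\nu_j\exp\Big(\frac12\oint Q_r\ln\frac{S_j}{1+S}\Big).\tag{2}$$

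**Proposition 1.** *The maximum in (2) is attained, and there is an $r\in(\alpha^{-1/2},1)$ with $\alpha r^2\rho(r)=1$. For this $r$, a maximizer has the form*
$$S_j=\frac{b_jQ_r}{\lambda_j+c},\qquad b_j=\alpha r^2\exp\Big(-\oint Q_r\ln\Big(1+\frac{\lambda_j}{c}\Big)\Big).\tag{3}$$
*Here the $\lambda_j\ge0$ are constants, $\sum_j\nu_jb_j=1$, and $c=Q_r/(1+S)$ is the positive real-analytic function that solves*
$$\sum_j\frac{\nu_jb_j\lambda_j}{\lambda_j+c}=\frac c{Q_r}.\tag{4}$$
*With $\eta=\alpha r^2\oint Q_r/c$, the powers satisfy $\oint S_j=\min(Ms_j,\eta)$, and $\lambda_j=0$ exactly when $Ms_j\ge\eta$.*

The proof is in Appendix A. From now on $r$ denotes this root, and
$$\gamma(M)=\ln(1/r^2),\qquad c_0=\oint c=M\sum_j\nu_j\lambda_js_j .\tag{5}$$
The last equality follows from (3), (4) and the statement on the powers. The root is unique, as one sees by applying Propositions 2 and 3 below with one slot per round and SNRs $Ms_j$.

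**Remark 2.** Groups above the threshold invert their channels and share one spectrum. The other groups use full power, with spectra that depend on their gains.

To realize these spectra, let $f_j$ be the outer function with $|f_j|^2=S_j/(1+S)$ on the circle and $f_j(0)>0$. It has real Taylor coefficients, and it is holomorphic and zero-free near the closed disc. Put $m_j(\zeta)=\zeta f_j(\zeta)$, $f=\sum_j\nu_jf_j$ and $m=\sum_j\nu_jm_j$. Poisson's formula and (3) give
$$|m_j|^2=\frac{b_jc}{\lambda_j+c},\qquad 1-\sum_j\nu_j|m_j|^2=\frac c{Q_r},\qquad m_j(r)=\frac{b_j}{\sqrt\alpha},\tag{6}$$
where the first two identities hold on the circle.

**Algorithm 1** (integer $M$). Start from $\mathbf w_0=0$. Let $\beta_n=r^n\sqrt{M\phi_n}/\sigma_z$, where $\phi_n$ is the bounded sequence in (15). In round $n$:

1. Device $k$ computes $\mathbf g_{n,k}=D\nabla F_k(\mathbf w_n)$.
2. If it is in group $j$, it obtains $\tilde{\mathbf x}_{n,k}$ from the causal filter
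$$\tilde{\mathbf x}_k(z)=\frac{f_j(rz)}{\sqrt\alpha-m_j(rz)}\,\mathbf g_k(z).$$
3. It sends $\tilde{\mathbf x}_{n,k}/(\beta_n|h_k|)$ in all $M$ slots, or stays silent if this would violate (1).
4. The server multiplies the average of the received vectors by $\beta_n$ to form $\hat{\mathbf g}_n$. It obtains $\mathbf w_{n+1}$ from
$$\mathbf w(z)=-\frac{rz}{1-\sqrt\alpha\,m(rz)}\,\hat{\mathbf g}(z).$$

## IV. Convergence Analysis

The constants $B$, $B'$, $\mu$ and $\tau$ below depend only on $\alpha$, $M$ and the pairs $(\nu_j,s_j)$.

### A. Upper bound

**Proposition 2.** *Under Assumption 1, let $M\ge1$ be an integer. There is a constant $B$ such that, for every $N$, Algorithm 1 satisfies*
$$F(\mathbf w_N)\le Be^{-N\gamma(M)}$$
*with probability tending to one.*

The proof is in Appendix C.

### B. Lower bound

A run of any first-order protocol determines one triangular matrix per group. The next lemma bounds the progress that these matrices allow in terms of the energy spent.

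**Lemma 1.** *There is a constant $\mu>c_0/\gamma(M)$ with the following property. Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_J$ be real strictly lower triangular matrices indexed by $0,\dots,p$, with $\mathbf A=\sum_j\nu_j\boldsymbol\theta_j^T\boldsymbol\theta_j\prec\mathbf I$. Define*
$$\mathcal E=\sum_j\nu_j\lambda_j\operatorname{tr}\big[\boldsymbol\theta_j(\mathbf I-\mathbf A)^{-1}\boldsymbol\theta_j^T\big],\qquad \mathbf Y=\Big(\mathbf I-\sqrt\alpha\sum_j\nu_j\boldsymbol\theta_j\Big)^{-1}\mathbf e_0,$$
*where $\mathbf e_0$ is the first unit vector. Then*
$$\ln\|\mathbf Y\|^2\le p\,\gamma(M)+\frac1\mu\Big(\mathcal E-pc_0+\frac{1+r^2}{1-r^2}\Big).$$

**Proposition 3.** *Under Assumption 1, let $M>0$ be real. There are constants $B'>0$ and $0<\tau<\gamma(M)/M$ such that every first-order protocol with $N$ rounds and $T$ slots satisfies*
$$F(\mathbf w_N)\ge B'\exp\big(-N\gamma(M)-\tau(T-NM)\big)\tag{7}$$
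*with probability tending to one.*

The proofs are in Appendices D and E.

### C. Discussion on Propositions 2 and 3

*1) Retransmissions.* For $T=NM$, the two bounds differ by a constant factor. Within the class of first-order protocols, plain repetition with a constant $M$ therefore achieves the optimal exponent. Uneven schedules, new vectors in the extra slots, feedback and the control channel cannot increase it.

*2) Well-conditioned problems.* At $r=0$, the optimal spectra in (2) are constant, and $1-\rho(0)$ is the limit of $K$ times the minimal mean squared error in [1, Prop. 1]. Since $\rho\ge Ms_1/(1+Ms_1)$, the root $r$ tends to zero as $\alpha\to\infty$. Hence $\gamma(M)=\ln(\alpha\rho(0))+o(1)$, and the power control of [1] appears as the well-conditioned limit of ours.

*3) Ill-conditioned problems.* The opposite limit is governed by the weakest group.

**Corollary 1.** *Fix the pairs $(\nu_j,s_j)$ and let $\Lambda=(\ln\kappa)/(2\pi)$. As $\kappa\to\infty$, uniformly over $M\ge1$,*
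$$\gamma(M)=(1+o(1))\,\frac4{\sqrt\kappa}\cdot\frac{Ms_1}{Ms_1+\Lambda^2}.\tag{8}$$

*Proof.* Write $s=Ms_1$, $\gamma=\gamma(M)$ and $\ell=\ln\alpha$, so that $\ell-\gamma=-\ln\rho(r)$. Let $I=\oint\sqrt{Q_r}$. The feasible choice $S_j=s\sqrt{Q_r}/I$ for all $j$, together with $\ln(1+x)\le x$, gives
$$-\ln\rho(r)\le I^2/s.\tag{9}$$

For the other direction, take the optimal spectra and put $x_j=S_j/(1+S)$. Jensen's inequality gives $\sqrt\rho\le\oint Q_r\sum_j\nu_j\sqrt{x_j}$. Pointwise,
$$2-2\sum_j\nu_j\sqrt{x_j}=\frac1{1+S}+\sum_j\nu_j(1-\sqrt{x_j})^2\ge\frac{x_1}{S_1}+\nu_1(1-\sqrt{x_1})^2\ge\frac1{S_1+1/\nu_1},$$
where the last step is Cauchy–Schwarz. Since $-\ln\rho\ge2(1-\sqrt\rho)$, a second use of Cauchy–Schwarz shows that every arc $E$ of normalized length $|E|$ satisfies
$$\ell-\gamma\ge\frac{\big(\oint_E\sqrt{Q_r}\big)^2}{s+|E|/\nu_1}.$$

Now $\gamma<\ell\to0$ and $\oint|1-r\zeta|^{-1}=\pi^{-1}\ln(1/\gamma)+O(1)$. Restricting this integral to $E=\{|\arg\zeta|\le1/\ln(1/\gamma)\}$ loses only $O(\ln\ln(1/\gamma))$. The two bounds therefore give
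$$(\ell-\gamma)s=(1+o(1))\,\gamma\ln^2(1/\gamma)/\pi^2 .$$
Since $s\ge s_1$, this forces $\ln(1/\gamma)\sim\ln(1/\ell)$. Finally $\ell\sim4/\sqrt\kappa$, and solving for $\gamma$ gives (8). ∎

The contraction factor in [1, Prop. 2] is never below $1-4/\kappa$. On our model, that exponent can be raised to order $1/(\sqrt\kappa\ln^2\kappa)$ with a fixed $M$, and no further. A constant fraction of the noiseless exponent $4/\sqrt\kappa$ is reached precisely when $Ms_1$ is at least of order $\ln^2\kappa$.

## V. Selecting $M$

As in [1], a round costs $C_t\ge0$, a slot costs $C_u>0$, and we require $NC_t+TC_u\le\overline C$. By Proposition 2, each integer $M$ achieves the exponent $\gamma(M)/(C_t+MC_u)$ per unit of budget. Let $E^*$ be the supremum of this ratio over real $M\ge1$.

**Corollary 2.** *Under Assumption 1, for every $\epsilon>0$ there is a $B_\epsilon>0$, independent of $\overline C$, such that every first-order protocol within the budget has*
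$$F(\mathbf w_N)\ge B_\epsilon e^{-(1+\epsilon)E^*\overline C}$$
*with probability tending to one. This holds even if $N$ and the $M_n$ are chosen from the record. As $\kappa\to\infty$ with the pairs $(\nu_j,s_j)$ fixed, uniformly in the costs,*
$$E^*=\frac{4+o(1)}{\sqrt\kappa\,\big(\sqrt{C_t}+\Lambda\sqrt{C_u/s_1}\big)^2}.$$
*Algorithm 1 achieves $(1-o(1))E^*$ with*
$$M=\max\Big(1,\Big\lceil\Lambda\sqrt{C_t/(C_us_1)}\Big\rceil\Big).\tag{10}$$

*Proof.* Take the finite grid $1,(1+\epsilon),\dots,M_{\max}$, with $M_{\max}\ge\ln\alpha/(C_uE^*)$. Apply (7) at the largest grid point $M\le T/N$. The exponent in (7) is at most $T\gamma(M)/M$.

If $M<M_{\max}$, this is at most $(1+\epsilon)N\gamma(M)\le(1+\epsilon)E^*\overline C$. If $M=M_{\max}$, it is at most $T\ln\alpha/M_{\max}\le E^*\overline C$. Only finitely many schedules fit the budget. An adaptive run agrees with a protocol that has one of these schedules fixed, so a union bound covers it.

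By (8), the remaining claims amount to minimizing
$$C_t+\Lambda^2C_u/s_1+MC_u+\Lambda^2C_t/(Ms_1).$$
Its infimum over $M>0$ is the square in the statement. The choice (10) exceeds this infimum by at most $C_u$, which is negligible as $\Lambda\to\infty$. ∎

For equal gains, and ignoring rounding, the heuristic of [1] maximizes $\frac{Ms_1}{1+Ms_1}\big/(C_t+MC_u)$. It therefore returns $\sqrt{C_t/(C_us_1)}$, which is smaller than (10) by the factor $\Lambda$. The heuristic was designed for plain gradient descent. When combined with the optimal filters, it loses a factor $(1+o(1))\Lambda/4$ in the exponent if $s_1C_t=\Lambda^2C_u$.

## VI. Conclusion

For high-dimensional Gaussian least squares, we found the optimal exponent of first-order Over-the-Air FL for every finite profile of static gains. Repetition and threshold power control, both used in [1], remain part of the optimal design. The improvement comes from filtering gradients across rounds. Several questions remain open.

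- **Bounded memory.** Algorithm 1 uses all past gradients. We do not know the best exponent with a fixed number of stored vectors.
- **Few devices.** For fixed $K$, a device can spend less power on directions where its own data has little curvature, and our lower bound does not apply.
- **Other problems and channels.** Noisy labels, correlated features and fast fading are not covered.

## Appendix A: Proof of Proposition 1

*Existence of a maximizer.* Substitute $a_j=\sqrt{S_j/(1+S)}$. The constraints become $\oint a_j^2/(1-\sum_i\nu_ia_i^2)\le Ms_j$. They define a bounded convex subset of $L^2$, which is closed by Fatou's lemma. The objective $\Psi$ is a sum of geometric means of the bounded functions $a_j$, so it is concave and upper semicontinuous. Weak compactness gives a maximizer.

Let $E_j$ be the $j$-th exponential in (2) at this maximizer. Suppose that $E_j=0$, and replace $S_j$ by a small constant $\epsilon$. This gains order $\sqrt\epsilon$ in term $j$ and loses only $O(\epsilon)$ in the others, a contradiction. Hence every $E_j>0$.

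*Optimality conditions.* Put $b_j=E_j/\Psi$ and $c=Q_r/(1+S)$. For bounded $g$, the derivative of $\Psi$ along $S_j(1+\epsilon g)$ is $\frac12\nu_j\Psi\oint g(b_jQ_r-cS_j)$. It follows that $b_jQ_r-cS_j=\lambda_jS_j$ for some $\lambda_j\ge0$, which vanishes unless constraint $j$ is tight. This is the formula for $S_j$ in (3).

Substituting it into $1+S=Q_r/c$ gives (4). The left side of (4) decreases in $c$ and the right side increases. Hence $c$ is a real-analytic function of $Q_r$.

*The root.* Since $\nu_jS_j/(1+S)\le1$, the integrals $\oint Q_r\ln(\nu_jS_j/(1+S))$ are nonpositive. A small change of $r$ multiplies them by factors uniformly close to one, so $\rho$ is continuous. Jensen and Cauchy–Schwarz give $\rho\le\oint Q_rS/(1+S)<1$. The bound (9) holds for every $r$ and shows that $\rho\to1$ as $r\to1$. Thus $\alpha r^2\rho(r)$ equals one somewhere in $(\alpha^{-1/2},1)$.

*The threshold.* At the root, $E_j^2=b_j^2\rho$ gives the formula for $b_j$ in (3). Therefore $\oint S_j$ is a strictly decreasing function of $\lambda_j$, the same for all groups, with value $\eta$ at zero. If $\lambda_j>0$, then $Ms_j=\oint S_j<\eta$. If $\lambda_j=0$, then $\eta=\oint S_j\le Ms_j$. ∎

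## Appendix B: Decomposition of the Data Matrix

We use two known facts.

**(F1)** [16] For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** [12] Suppose that products $\mathbf G\mathbf x$ and $\mathbf G^T\mathbf u$ are revealed one at a time. Each vector may depend on earlier answers and on independent randomness. Let $\mathbf P$ and $\boldsymbol\Pi$ project onto the spans of the vectors $\mathbf x$ and $\mathbf u$. Given the history, $(\mathbf I-\boldsymbol\Pi)\mathbf G(\mathbf I-\mathbf P)$ has the law of $(\mathbf I-\boldsymbol\Pi)\tilde{\mathbf G}(\mathbf I-\mathbf P)$, where $\tilde{\mathbf G}$ is an independent copy of $\mathbf G$.

Fix a first-order protocol. This appendix does not use the power constraint. Regard $\mathbf u_{n,k}$ as a vector of $\mathbb R^{KD}$ supported on the samples of device $k$. For $-1\le n\le N$, let
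$$\mathcal X_n=\operatorname{span}(\mathbf w^*,\mathbf w_0,\dots,\mathbf w_n),\qquad \mathcal V_n=\operatorname{span}\{\mathbf u_{i,k}:i<n,\ k\le K\}.$$
Let $\mathbf P_n$ and $\boldsymbol\Pi_n$ be the orthogonal projections onto these spaces, with $\mathbf P_{-2}=0$. Define
$$\mathbf H=\sum_{n=-1}^N(\mathbf I-\boldsymbol\Pi_n)\mathbf G(\mathbf P_n-\mathbf P_{n-1}),\qquad \mathbf Z=\sum_{n=1}^N(\mathbf I-\mathbf P_{n-1})\mathbf G^T(\boldsymbol\Pi_n-\boldsymbol\Pi_{n-1}).$$
Checking on each $\mathcal X_n\ominus\mathcal X_{n-1}$ and each $\mathcal V_n\ominus\mathcal V_{n-1}$ gives, for $\mathbf e\in\mathcal X_N$ and $\mathbf v\in\mathcal V_N$,
$$\mathbf G\mathbf e=\mathbf H\mathbf e+\mathbf Z^T\mathbf e,\qquad \mathbf G^T\mathbf v=\mathbf Z\mathbf v+\mathbf H^T\mathbf v,\qquad \mathbf H^T\mathcal V_n\subset\mathcal X_{n-1},\qquad\mathbf Z^T\mathbf w^*=0.\tag{11}$$

Consider a slot $i$ in round $n$. After subtracting a known multiple of $\mathbf 1$ and dividing by $\sigma_z\sqrt d$, the received vector is
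$$\mathbf y_i=\mathbf G^T\mathbf v_i+\boldsymbol\xi_i,\qquad\mathbf v_i\in\mathcal V_{n+1},\quad\boldsymbol\xi_i\sim\mathcal N(0,\mathbf I/d).$$

We also insert *virtual slots*, in which $\mathbf v_i=0$ and $\mathbf y_i=\boldsymbol\xi_i$ is a unit vector determined by the record. The first is $\mathbf 1/\sqrt d$. Another is inserted just before each $\mathbf w_n$ is announced, for $0\le n\le N$. It is orthogonal to all earlier $\mathbf y_i$ and is chosen so that $\mathbf w_n$ lies in the span of the $\mathbf y_i$ so far.

**Lemma 2.** *Let $\mathbf H_j$ consist of the rows of $\mathbf H$ in group $j$. Up to $o_P(1)$ in norm,*
$$\mathbf H_j^T\mathbf H_j=\alpha\nu_j\mathbf P_N,\qquad\mathbf Z^T\mathbf Z=\boldsymbol\Pi_N,\qquad\mathbf Z^T\boldsymbol\xi_i=0,$$
*and $\mathbf w^*/\|\mathbf w^*\|$ and the $\boldsymbol\xi_i$ are orthonormal.*

*Proof.* Reveal $\mathbf w^*$ and the seed. Then reveal, in the order of the protocol, $\mathbf G$ on $\mathcal X_n$, $\mathbf G^T$ on $\mathcal V_{n+1}$, and the noises. This history determines the record. All subspaces involved have dimension $O(K)=o(d)$.

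By (F2), each new column of $\mathbf H$ is a fresh $\mathcal N(0,\mathbf I/d)$ vector projected by $\mathbf I-\boldsymbol\Pi_n$. Its part in group $j$ has squared norm $\alpha\nu_j+o_P(1)$ and is asymptotically orthogonal to the earlier columns.

Each new block of $\mathbf Z$ is a fresh Gaussian matrix with at most $K$ columns, projected by $\mathbf I-\mathbf P_{n-1}$. By (F1), this Gaussian matrix is an isometry up to $o_P(1)$. Its projection onto any previously determined subspace of dimension $O(K)$ has norm $o_P(1)$. The same holds for each real noise vector.

It remains to treat the virtual vectors. Let an orthogonal matrix $\mathbf R$ act on the hidden variables by $(\mathbf G,\mathbf w^*,\mathbf z)\mapsto(\mathbf G\mathbf R^T,\mathbf R\mathbf w^*,\mathbf R\mathbf z)$. We claim that their law given the record is invariant under every $\mathbf R$ that fixes the current $\mathbf y_i$. The claim holds initially, and each step preserves it:

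- A virtual slot only shrinks the group.
- Labels, residuals and the recorded inner products are invariant under the group, so conditioning on them preserves invariance.
- A new received vector $\mathbf y$ is equivariant. Apply an independent Haar element $\mathbf R$ of the group, which leaves the law unchanged. Given the original variables and $\mathbf R\mathbf y$, the element $\mathbf R$ is uniform on a coset of the stabilizer of $\mathbf R\mathbf y$. The conditional law is thus invariant under that stabilizer.

At a virtual slot, let $\mathcal S$ be the span of the earlier $\mathbf y_i$. Let $\mathcal W$ be spanned by $\mathcal S$, $\mathbf w^*$ and all $\mathbf g_{n,k}$ computed so far. It contains the earlier $\boldsymbol\xi_i$ and the ranges of the earlier blocks of $\mathbf Z$.

By the claim, the conditional mean of the projection onto $\mathcal W\ominus\mathcal S$ is a multiple of the identity on $\mathcal S^\perp$. The multiple is $O(K/d)$. The virtual vector lies in $\mathcal S^\perp$ and is determined by the record, so its projection onto $\mathcal W$ is $o_P(1)$. ∎

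## Appendix C: Proof of Proposition 2

We first analyze Algorithm 1 with no device silenced. Let $\mathbf e_n=\mathbf w_n-\mathbf w^*$, and let $\mathbf G_{(j)}$ contain the rows of group $j$. Then $\hat{\mathbf g}_n=\mathbf G^T\mathbf v_n+\mathbf z_n$, where $\mathbf z_n\sim\mathcal N(0,r^{2n}\phi_n\mathbf I)$. The part $\mathbf v_{(j)}$ of $\mathbf v$ in group $j$ and the model satisfy
$$\sqrt\alpha\,\mathbf v_{(j)}=f_j(rz)\big(\mathbf G_{(j)}\mathbf e+rz\,\mathbf v_{(j)}\big),\qquad\mathbf w=-rz\big(\hat{\mathbf g}-\sqrt\alpha f(rz)\mathbf w\big).\tag{12}$$

Put $\boldsymbol\omega_n=\mathbf Z\mathbf v_n+\mathbf z_n$ and $q(\zeta)=(1-\sqrt\alpha\,m(\zeta))/(1-\zeta/r)$. By (6), $\sqrt\alpha\,m(r)=1$, so $q$ is holomorphic near the closed disc. We claim that, up to $o_P(\sqrt d)$ in each coefficient,
$$\mathbf e=-q(rz)\mathbf w^*-rz\,\boldsymbol\omega,\qquad\mathbf v_{(j)}=f_j(rz)\mathbf H_j\mathbf e/\sqrt\alpha.\tag{13}$$

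The first identity is true at time $0$. Suppose it holds up to time $n$. Lemma 2 gives $\mathbf Z^T\mathbf e=-rz\,\mathbf v$ up to that time. By (11), the bracket in the first equation of (12) is then $\mathbf H_j\mathbf e$, which proves the second identity up to time $n$.

Next, (11) and Lemma 2 give $\hat{\mathbf g}=\boldsymbol\omega+\sqrt\alpha f(rz)\mathbf e$. Inserting this into the second equation of (12) proves the first identity at time $n+1$.

Let $\Gamma(\zeta,\zeta')$ be the generating function of the limits of $r^{-n-i}\langle\mathbf e_n,\mathbf e_i\rangle/d$. By (13) and Lemma 2, these limits exist and
$$\Gamma=\Big[q(\zeta)q(\zeta')+\sum_n\phi_n(\zeta\zeta')^{n+1}\Big]R,\qquad R=\Big(1-\sum_j\nu_jm_j(\zeta)m_j(\zeta')\Big)^{-1}.\tag{14}$$

Expand $R$ as a geometric series. Parseval's identity shows that, for bounded holomorphic $g$ with real coefficients, the coefficients of $(\zeta\zeta')^n$ in $g(\zeta)g(\zeta')R$ are nonnegative and sum to $\oint|g|^2(1+S)$. Call them $p_j(n)$ for $g=f_jq$, and $k_j(n)$ for $g=m_j$. Then $p_j$ is summable, $k_j(0)=0$, and $\sum_nk_j(n)=\oint S_j\le Ms_j$. Define
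$$\phi_n=\sum_{i\le n}\Big(2^{-i}+\max_j\frac{p_j(i)}{Ms_j}\Big),\tag{15}$$
which is increasing and bounded. By (13) and (14),
$$\frac{\|\mathbf v_{(j),n}\|^2}{\nu_jd\,r^{2n}}\to p_j(n)+\sum_{i<n}k_j(n-i)\phi_i<Ms_j\phi_n.\tag{16}$$

Rotating the samples within a group leaves the iterates unchanged and rotates $\mathbf v_{(j),n}$. Its direction is therefore uniform. Since $D/\ln d\to\infty$, every device in the group carries a fraction $(1+o_P(1))/(\nu_jK)$ of its squared norm. By (F1), $\max_k\|\mathbf G_k\|\to1$. Hence (16) implies that all devices obey (1) with probability tending to one, and no device is silenced.

Finally, the diagonal coefficients of $\Gamma$ are bounded, by (14) with $g=q$ and $g=\zeta$. Since $F(\mathbf w_N)\le\|\mathbf G\|^2\|\mathbf e_N\|^2/(2KD)$, (F1) completes the proof. ∎

## Appendix D: Proof of Lemma 1

We represent the rows of the matrices by functions in the Hardy space $\mathcal H^2$, in a basis adapted to $\mathbf Y$. The energy then splits into one term per row. By continuity, we may assume that all entries $Y_t$ are nonzero. Note that $Y_0=1$.

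*Step 1: the basis.* Put $y_t=\|(Y_0,\dots,Y_t)\|$, $r_t=y_{t-1}/y_t\in(0,1)$ and $\sigma_t=Y_t/y_t$, so that $r_t^2+\sigma_t^2=1$. On the circle $|z|=1$, define $U_0=\varepsilon_0=1$ and
$$U_t=U_{t-1}\frac{1-r_tz}{r_t-z},\qquad\varepsilon_t=U_{t-1}\frac{\sigma_t}{r_t-z}.$$
Then $|U_t|=1$, $|\varepsilon_t|^2=Q_{r_t}$ and $U_t=r_tU_{t-1}+\sigma_t\varepsilon_t$. The spaces $U_t\mathcal H^2$ increase with $t$. The function $\varepsilon_t$ lies in $U_t\mathcal H^2$ and is orthogonal to $U_{t-1}\mathcal H^2$.

Hence the map $\mathcal J$ that sends the $t$-th unit vector to $\varepsilon_t$ is an isometry into $L^2$. It sends $(Y_0,\dots,Y_t,0,\dots,0)/y_t$ to $U_t$.

For $t\ge1$, row $t$ of $\boldsymbol\theta_j$ is mapped to $U_{t-1}a_j$ with $a_j\in\mathcal H^2$, where we suppress the index $t$. The value $a_j(0)$ is the product of this row with $\mathbf Y/y_{t-1}$. The definition of $\mathbf Y$ gives
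$$\sum_j\nu_ja_j(0)=\frac{\sigma_t}{\sqrt\alpha\,r_t}.\tag{17}$$

*Step 2: splitting the energy.* A hat denotes composition with the disc automorphism $\zeta=(r-z)/(1-rz)$. Thus $\hat Q:=\hat Q_r=|1-rz|^2/(1-r^2)$. Let $\psi_j=\hat m_j\hat Q/\hat c$. By (4) and (6),
$$\sum_j\nu_j\lambda_j|\psi_j|^2=\hat Q,\qquad\lambda_j\overline{\psi_j}=\hat Q\big(b_j/\hat m_j-\overline{\hat m_j}\big).\tag{18}$$

For all vectors $\mathbf x$ and $\mathbf x'$,
$$\langle(\mathbf I-\mathbf A)^{-1}\mathbf x,\mathbf x\rangle\ge2\operatorname{Re}\langle\mathbf x,\mathbf x'\rangle-\langle(\mathbf I-\mathbf A)\mathbf x',\mathbf x'\rangle .$$
Take $\mathbf x$ to be row $t$ of $\boldsymbol\theta_j$ and $\mathbf x'=\mathcal J^*(\psi_j\varepsilon_t)$. Sum over $t$, and over $j$ with weights $\nu_j\lambda_j$.

Since $\mathcal J\mathcal J^*\preceq\mathbf I$ and $\mathbf I-\mathbf A\succ0$, (18) shows that the subtracted terms total at most $\operatorname{tr}[(\mathbf I-\mathbf A)\mathcal J^*\hat Q\mathcal J]$. Expanding $\mathbf A$ into rows gives $\mathcal E\ge-\oint\hat Q+\sum_{t=1}^pR_t$. Here, with $\varepsilon=\sigma_t/(r_t-z)$,
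$$R_t=\sum_j\nu_j\oint\Big(2\operatorname{Re}\big(\lambda_j\overline{\psi_j\varepsilon}\,a_j\big)+\hat Q|a_j|^2\Big)-\oint\hat Q|\varepsilon|^2 .$$

*Step 3: one row.* Insert (18), complete the square, and use (6). This gives
$$R_t=\sum_j\nu_j\oint\hat Q|a_j-\hat m_j\varepsilon|^2-\oint(2\hat Q-\hat c)Q_{r_t}+2\operatorname{Re}\sum_j\nu_jb_j\oint\frac{\hat Q\bar\varepsilon a_j}{\hat m_j}.$$
We drop the first term. On the circle,
$$\frac{\hat Q\bar\varepsilon}{\hat m_j}=\frac{\sigma_t(1-rz)^2}{(1-r^2)(1-r_tz)\hat f_j},$$
which is holomorphic in the disc. Also $\hat f_j(0)=b_j/(\sqrt\alpha\,r)$. By the mean value property and (17), the last term equals $2r(1-r_t^2)/((1-r^2)r_t)$.

Write $r_t=e^{-u}$ and $r=e^{-v}$. Using $\oint\hat QQ_{r_t}=(1+r^2-2rr_t)/(1-r^2)$, we obtain
$$R_t\ge\chi(u):=\oint\hat c\,Q_{e^{-u}}+\frac{2(\cosh u-\cosh v)}{\sinh v}.$$
Changing variables back to $\zeta$ shows that $\chi(v)=c_0$.

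*Step 4: $\chi$ lies above its tangent at $v$.* For $z=e^{i\varphi}$ we have
$$\hat Q=\frac{\cosh v-\cos\varphi}{\sinh v},\qquad Q_{e^{-u}}=\sum_{n\in\mathbb Z}\frac{2u}{u^2+(\varphi+2\pi n)^2}.$$
With the periodic function $\vartheta=\hat c/\hat Q\in[0,1]$, this gives
$$\chi(u)\sinh v=\frac1\pi\int_{\mathbb R}\vartheta\,(\cosh v-\cos\varphi)\frac{u}{u^2+\varphi^2}\,d\varphi+2(\cosh u-\cosh v).\tag{19}$$

The function $u\mapsto\operatorname{Re}(u+i\varphi)^{-1}$, minus its tangent at $v$, equals
$$(u-v)^2\frac{uv^2-(u+2v)\varphi^2}{(u^2+\varphi^2)(v^2+\varphi^2)^2}.$$
Let $\delta=(\cosh v-1)/v^2\ge1/2$, so that $\cosh v-\cos\varphi\le\delta(v^2+\varphi^2)$. The integral term in (19), minus its tangent, is therefore at least
$$-(u-v)^2\,\frac{\delta(u+2v)}\pi\int_{\mathbb R}\frac{\varphi^2\,d\varphi}{(u^2+\varphi^2)(v^2+\varphi^2)}=-(u-v)^2\,\delta\,\frac{u+2v}{u+v}\ge-2\delta(u-v)^2 .$$
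The second term in (19), minus its tangent, is
$$2(u-v)^2\int_0^1x\cosh\big(xv+(1-x)u\big)dx\ge2(u-v)^2\int_0^1\frac{\sinh xv}{v}\,dx=2\delta(u-v)^2 .$$
Adding the two estimates gives $\chi(u)\ge c_0+\mu(2u-\gamma(M))$ for all $u>0$, where $\mu=\chi'(v)/2$.

As $u\to0$, we have $\chi(u)\to\hat c(1)-2\hat Q(1)<0$. Hence $\mu>c_0/\gamma(M)$. Finally, the values $2u=\ln(1/r_t^2)$ sum over $t$ to $\ln\|\mathbf Y\|^2$, and $\oint\hat Q=(1+r^2)/(1-r^2)$. Summing the bounds on $R_t$ proves the lemma. ∎

## Appendix E: Proof of Proposition 3

*Energy.* By (F1) and a union bound over the devices,
$$\|\mathbf G_k^T\mathbf a+x\mathbf 1\|\ge(1-o_P(1))\|\mathbf a\|$$
uniformly in $k$, $\mathbf a$ and $x$. Indeed, $\mathbf G_k^T$ followed by projection onto $\mathbf 1^\perp$ is a $(d-1)\times D$ Gaussian matrix, and $D=o(d)$.

Let $\mathbf V$ and $\boldsymbol\Xi$ have the columns $\mathbf v_i$ and $\boldsymbol\xi_i$ of Appendix B. Let $\mathbf V_j$ contain the rows of $\mathbf V$ in group $j$. The power constraint then gives
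$$\|\mathbf V_j\|_F^2\le\nu_jTs_j+o_P(1).\tag{20}$$

*Triangular matrices.* Put $\boldsymbol\Omega=\mathbf Z\mathbf V+\boldsymbol\Xi$. Choose a coefficient vector $\mathbf c_n$ that expresses $\mathbf w_n$ through the slots preceding it. Then $\mathbf V\mathbf c_n\in\mathcal V_n$, and (11) gives
$$\mathbf w_n=\boldsymbol\Omega\mathbf c_n+\mathbf H^T\mathbf V\mathbf c_n,\qquad\mathbf H^T\mathbf V\mathbf c_n\in\mathcal X_{n-1}.\tag{21}$$

Let $\mathcal C_n=\operatorname{span}(\mathbf c_0,\dots,\mathbf c_n)$. Give $\mathbb R\oplus\mathcal C_N$ the squared norm $x^2+\|\mathbf c\|^2+\|\mathbf V\mathbf c\|^2$, and define
$$\Phi(x,\mathbf c)=x\,\mathbf w^*/\|\mathbf w^*\|+\boldsymbol\Omega\mathbf c .$$
By Lemma 2, $\Phi$ changes norms by a factor $1+o_P(1)$. We work on the event that it is injective. By (21) and induction, $\Phi(\mathbb R\oplus\mathcal C_n)=\mathcal X_n$.

Take an orthonormal basis $\mathbf e_0=(1,0),\mathbf e_1,\dots,\mathbf e_p$ adapted to these nested spaces, with $p\le N+1$. Define
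$$\boldsymbol\Theta_j(x,\mathbf c)=-\frac{\Phi^{-1}\mathbf H_j^T\mathbf V_j\mathbf c}{\sqrt\alpha\,\nu_j},\qquad\boldsymbol\Theta=\sum_j\nu_j\boldsymbol\Theta_j .$$
Each $\mathcal V_n$ is a direct sum over the devices. Hence (11) shows that every $\boldsymbol\Theta_j$ is strictly upper triangular in this basis. By (21),
$$\mathbf w^*-\mathbf w_N=\Phi(\mathbf I-\sqrt\alpha\,\boldsymbol\Theta)\big(\|\mathbf w^*\|,-\mathbf c_N\big).$$
Let $\mathbf X=(X_0,\dots,X_p)$ be the first row of $(\mathbf I-\sqrt\alpha\,\boldsymbol\Theta)^{-1}$. Applying it to $\Phi^{-1}(\mathbf w^*-\mathbf w_N)$ gives $\|\mathbf w^*\|$, so
$$\|\mathbf w^*-\mathbf w_N\|\ge(1-o_P(1))\|\mathbf w^*\|/\|\mathbf X\|.\tag{22}$$

*Bounding $\mathbf X$.* We have $X_0=1$. Fix $1\le t\le p$, and let $\mathbf C$ have the coefficient vectors of $\mathbf e_1,\dots,\mathbf e_t$ as columns. Orthonormality gives
$$\mathbf C^T\mathbf C+\sum_j\mathbf C^T\mathbf V_j^T\mathbf V_j\mathbf C=\mathbf I,\qquad\mathbf C^T\mathbf C\succeq\mathbf I/(1+\|\mathbf V\|^2).$$
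Let $\mathbf B_j$ consist of columns $1,\dots,t$ of $\boldsymbol\Theta_j$. By Lemma 2,
$$\nu_j\mathbf B_j^T\mathbf B_j\preceq(1+o_P(1))\,\mathbf C^T\mathbf V_j^T\mathbf V_j\mathbf C .$$
It follows that $\mathbf I-\sum_i\nu_i\mathbf B_i^T\mathbf B_i\succeq(1-o_P(1))\mathbf C^T\mathbf C$. Since $\mathbf C(\mathbf C^T\mathbf C)^{-1}\mathbf C^T$ is a projection, (20) gives
$$\operatorname{tr}\Big[\mathbf B_j\Big(\mathbf I-\sum_i\nu_i\mathbf B_i^T\mathbf B_i\Big)^{-1}\mathbf B_j^T\Big]\le Ts_j+o_P(1).$$

Now take the blocks of the $\boldsymbol\Theta_j$ with indices $0,\dots,t$, and reverse the order of the indices. The resulting matrices satisfy the hypotheses of Lemma 1. By (5), their energy is $\mathcal E\le Tc_0/M+o_P(1)$. The last entry of their vector $\mathbf Y$ is $X_t$.

Set $\tau=c_0/(M\mu)$, which is less than $\gamma(M)/M$. Lemma 1 yields
$$\ln X_t^2\le t\big(\gamma(M)-M\tau\big)+\tau T+\frac{1+r^2}{\mu(1-r^2)}+o_P(1).$$
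The sum of these bounds over $t\le N+1$ is geometric. Thus $\|\mathbf X\|^2$ is at most a constant times $\exp(N\gamma(M)+\tau(T-NM))$.

By (F1), the least singular value of $\mathbf G$ is at least $\sqrt\alpha-1-o_P(1)$. Together with (22) and $\|\mathbf w^*\|^2/d\to1$, this proves (7). ∎
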